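\documentclass[a4paper,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\Xb}{\boldsymbol{X}}
\newcommand{\Yb}{\boldsymbol{Y}}
\newcommand{\Nb}{\boldsymbol{N}}
\newcommand{\Ub}{\boldsymbol{U}}
\newcommand{\Vb}{\boldsymbol{V}}
\newcommand{\Wb}{\boldsymbol{W}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\herm}{^{\mathsf{H}}}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{On the Information Dimension of Stationary Gaussian Processes:
A Short Proof of the Rank Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geiger and Koch proved that the information dimension rate of a stationary, $L$-variate, real-valued Gaussian process with spectral distribution function $F$ is the integral of the rank of $F'$. This paper gives a short proof in the same generality: the mean is arbitrary, the covariance matrices may be degenerate, and $F$ may have a singular part. The quantizer is first replaced by independent Gaussian noise, which changes the entropy by at most one nat per coordinate. The resulting determinant is then evaluated with Jensen's inequality and Fej\'er's theorem. The spectrum of the quantized process never appears, and no Szeg\H{o}-type theorem is assumed. As a by-product, the entropy rate of the quantized Gaussian process is determined to within $L$ nats at every resolution.
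\end{abstract}

\section{Introduction}\label{sec:intro}

The information dimension, introduced by R\'enyi in 1959 \cite{Renyi}, describes how fast the entropy of a uniformly quantized random variable grows as the quantizer is refined. It has since acquired several operational meanings. Kawabata and Dembo \cite{KawabataDembo} showed that it governs the rate-distortion function at small distortion, and Wu and Verd\'u \cite{WuVerdu} related it to the limits of almost lossless analog compression.

Geiger and Koch \cite{GK_ISIT} carried the notion over to stationary processes by working with the entropy rate of the quantized process. In \cite[Th.~2]{GK}, they proved that for a stationary, multivariate Gaussian process with spectral distribution function (SDF) $F$, this \emph{information dimension rate} is the integral of $\rank F'$; see also \cite{GK_journal}. Their proof compares the dithered quantizer output with a Gaussian process of the same covariance. This calls for a bound on a relative entropy, for the determinant formula of Wiener and Masani \cite[Th.~7.10]{WienerMasani}, and for Bussgang's theorem to describe the output spectrum. The frequencies where the quantization error is strong must then be removed, and eigenvalue perturbation bounds applied to the others. Alternatively, one could pass to the rate-distortion dimension by \cite[Th.~1]{GK} and use reverse water-filling, but this still requires a limit theorem for block Toeplitz matrices generated by a measure.

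In this work, we compare the quantizer output instead with the \emph{input plus independent Gaussian noise}, whose covariance is known exactly. The chain rule shows that the two entropies differ by at most one nat per coordinate (Lemma~\ref{lem:noise}). What remains is the determinant of $I+sC_k$, where $C_k$ is the covariance matrix of $k$ unquantized samples. We find its growth rate by applying Jensen's inequality twice to a single array of weights (Lemma~\ref{lem:det}). The rank formula then follows by dominated convergence. Beyond basic linear algebra and measure theory, the proof uses only the textbook facts listed in Section~\ref{sec:facts}. In particular, it uses none of the tools of the previous paragraph, and it needs no normalization of means or variances.

Both steps build on earlier ideas. Guionnet and Shlyakhtenko \cite[Ths.~2.7 and~3.1]{GS} showed that the dimension of a random variable can be measured by adding noise. Constant-gap comparisons for dithered quantizers appear in the work of Ziv \cite{Ziv} and of Zamir and Feder \cite{ZamirFeder}, and we turn entropy into differential entropy with the same dither as \cite{GK}. The statement of Lemma~\ref{lem:det} is a special case of the Wiener--Masani formula. Our proof of it is a matrix-valued form of the inequalities of Berezin \cite{Berezin} and Lieb \cite{Lieb}, which are a known route to Szeg\H{o}-type theorems; see, e.g., Camper and Mitkovski \cite{CamperMitkovski}. Our contribution is to assemble these ideas into a short and complete proof of the rank formula.

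As a side result, we obtain a spectral expression that lies within $L$ nats of the entropy rate of a quantized, stationary, $L$-variate Gaussian process at every resolution. For univariate processes with a spectral density, Magland \cite{Magland} recently proposed a similar expression as an approximation and assessed its accuracy numerically.

\section{Notation and Preliminaries}\label{sec:prelim}

\subsection{Notation}
Random vectors are written in boldface upper case, and $\Xb_1^k$ is the column vector obtained by stacking $\Xb_1,\dots,\Xb_k$. The floor function acts on each coordinate, and $[\Xb]_m\triangleq\lfloor m\Xb\rfloor/m$ for a positive integer $m$. We write $I_n$ for the $n\times n$ identity matrix, $(\cdot)^{\mathsf T}$ and $(\cdot)\herm$ for the transpose and the conjugate transpose, and $\imath$ for $\sqrt{-1}$. All integrals are over $[-1/2,1/2]$, and convergence in measure refers to the Lebesgue measure on this interval.

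Logarithms are natural. Entropy and differential entropy are denoted by $H(\cdot)$ and $h(\cdot)$, and the entropy rate of a discrete-valued stationary process by $H'(\{\Xb_t\})\triangleq\lim_{k\to\infty}H(\Xb_1^k)/k$.

\subsection{Standard Facts}\label{sec:facts}
We use the chain rule for differential entropy and the fact that conditioning does not increase it. If $\Vb\in\mathbb{R}^n$ has a bounded density and a finite covariance matrix $C$, then $h(\Vb)$ is finite and
\begin{equation}\label{eq:maxent}
h(\Vb)\le\tfrac12\log\det(2\pi e\,C)
\end{equation}
with equality for Gaussian $\Vb$ \cite[Ch.~9]{Cover}. In particular, $h(\Vb)\le\frac n2\log(2\pi e\sigma^2)$ if every coordinate has second moment at most $\sigma^2$.

The Fej\'er kernel
\begin{equation}\label{eq:kernel}
\Phi_k(\theta)\triangleq\frac1k\Bigl|\sum_{t=1}^k e^{\imath2\pi t\theta}\Bigr|^2
=\frac{\sin^2(\pi k\theta)}{k\sin^2(\pi\theta)}
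\end{equation}
is nonnegative, has period one, and integrates to one. For a finite, scalar- or matrix-valued measure $\nu$, we put
\[
(\Phi_k*\nu)(\theta)\triangleq\int\Phi_k(\theta-\omega)\diff\nu(\omega)
\]
and we identify an integrable function $g$ with the measure $g(\omega)\diff\omega$. Fej\'er's theorem states that $\Phi_k*g\to g$ in $L^1$ for every integrable $g$ \cite[Sec.~I.2]{Katznelson}.

Finally, by Vitali's convergence theorem, a sequence of functions on $[-1/2,1/2]$ that converges in measure and is bounded in $L^2$ converges in $L^1$.

\section{Information Dimension\\ of Multivariate Processes}\label{sec:multi}

We begin with the definition given in \cite{GK}.

\begin{definition}[Information Dimension Rate]
For a stationary process $\{\Xb_t,\,t\in\mathbb{Z}\}$ with values in $\mathbb{R}^L$, set
\begin{equation}
d(\{\Xb_t\})\triangleq\lim_{m\to\infty}\frac{H'(\{[\Xb_t]_m\})}{\log m}
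\end{equation}
whenever this limit exists.
\end{definition}

A bounded error per coordinate does not affect this limit. The next lemma therefore allows us to dispose of the quantizer.

\begin{lem}[Quantization Versus Noise]\label{lem:noise}
Let $\Yb\in\mathbb{R}^n$ have finite second moments. Let $\Nb$ be independent of $\Yb$ and Gaussian with zero mean and covariance matrix $I_n/(2\pi e)$. Then,
\begin{equation}
\bigl|H(\lfloor\Yb\rfloor)-h(\Yb+\Nb)\bigr|\le n.
\end{equation}
\end{lem}

\begin{IEEEproof}
Let $\Ub$ be uniform on $[0,1)^n$ and independent of $(\Yb,\Nb)$, and put
\[
\Wb\triangleq\lfloor\Yb\rfloor+\Ub,\qquad \Vb\triangleq\Yb+\Nb.
\]
For $\mathbf{z}\in\mathbb{Z}^n$, the density of $\Wb$ equals $\Pr(\lfloor\Yb\rfloor=\mathbf{z})$ on $\mathbf{z}+[0,1)^n$, so $h(\Wb)=H(\lfloor\Yb\rfloor)$. Given $\Yb$, the pair $(\Wb,\Vb)$ is a translate of $(\Ub,\Nb)$. Hence $\Wb$, $\Vb$, $(\Wb,\Vb)$, and $\Wb-\Vb$ have bounded densities, and all entropies below are finite. By the chain rule,
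\begin{equation}\label{eq:chain}
h(\Wb)-h(\Vb)=h(\Wb|\Vb)-h(\Vb|\Wb).
\end{equation}
Both terms on the right lie in $[0,h(\Wb-\Vb)]$, because
\begin{align*}
0=h(\Ub)&=h(\Wb|\Vb,\Yb)\le h(\Wb|\Vb)\le h(\Wb-\Vb)\\
0=h(\Nb)&=h(\Vb|\Wb,\Yb)\le h(\Vb|\Wb)\le h(\Wb-\Vb).
\end{align*}
For $a\in[0,1)$, we have $\mathsf{E}[(U_i-a)^2]=\frac13-a(1-a)\le\frac13$. Thus, each coordinate $U_i-(Y_i-\lfloor Y_i\rfloor)-N_i$ of $\Wb-\Vb$ has second moment at most $\frac13+\frac1{2\pi e}$. The modulus of \eqref{eq:chain} is therefore at most
\[
h(\Wb-\Vb)\le\frac n2\log\Bigl(1+\frac{2\pi e}{3}\Bigr)\le n
\]
where we used $1+2\pi e/3<7<e^2$.
\end{IEEEproof}

\section{Information Dimension\\ of Gaussian Processes}\label{sec:gauss}

Consider a stationary process $\{\Xb_t\}$ in $\mathbb{R}^L$ with mean $\boldsymbol{\mu}$ and finite second moments. Its SDF $F$, which we view as a finite measure with Hermitian, positive semidefinite values, satisfies
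\begin{align}
K(\tau)&\triangleq\mathsf{E}\bigl[(\Xb_{t+\tau}-\boldsymbol{\mu})(\Xb_t-\boldsymbol{\mu})^{\mathsf T}\bigr]\notag\\
&=\int e^{-\imath2\pi\tau\theta}\diff F(\theta),\qquad\tau\in\mathbb{Z}.\label{eq:sdf}
\end{align}
The Lebesgue decomposition of $F$ reads
\begin{equation}\label{eq:lebesgue}
\mathrm{d}F(\theta)=F'(\theta)\diff\theta+\mathrm{d}F_{\mathrm s}(\theta)
\end{equation}
where $F_{\mathrm s}$ is the restriction of $F$ to a Lebesgue-null set. The derivative $F'$ exists almost everywhere (we set it to zero elsewhere) and is integrable. Both $F'$ and $F_{\mathrm s}$ are positive semidefinite.

The first assertion of the following theorem is \cite[Th.~2]{GK}. The second is the estimate from which we derive it.

\begin{thm}\label{thm:main}
For every stationary, $L$-variate, real-valued Gaussian process $\{\Xb_t\}$ with SDF $F$ and arbitrary mean, the information dimension rate exists and is given by
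\begin{equation}\label{eq:rank}
d(\{\Xb_t\})=\int\rank F'(\theta)\diff\theta.
\end{equation}
Moreover, for every positive integer $m$,
\begin{multline}\label{eq:gap}
\Bigl|H'(\{[\Xb_t]_m\})\\
-\frac12\int\log\det\bigl(I_L+2\pi e\,m^2F'(\theta)\bigr)\diff\theta\Bigr|\le L.
\end{multline}
\end{thm}

\begin{IEEEproof}
The proof is given in Appendix~\ref{app:main}.
\end{IEEEproof}

Besides Lemma~\ref{lem:noise}, the proof needs only the following limit.

\begin{lem}[Growth of the Determinant]\label{lem:det}
Let $\{\Xb_t\}$ be a stationary process in $\mathbb{R}^L$ with finite second moments and SDF $F$, and let $C_k$ be the covariance matrix of $\Xb_1^k$. Then, for every $s>0$,
\begin{multline}\label{eq:det}
\lim_{k\to\infty}\frac1k\log\det(I_{kL}+sC_k)\\
=\int\log\det\bigl(I_L+sF'(\theta)\bigr)\diff\theta.
\end{multline}
\end{lem}

\begin{IEEEproof}
Let $B=B(\theta)$ be the $kL\times L$ matrix whose $t$-th block is $e^{-\imath2\pi t\theta}I_L$. The $(t,t')$-th block of $C_k$ is $K(t-t')$, so blockwise multiplication and \eqref{eq:sdf} give
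\begin{gather}
B\herm B=kI_L,\qquad \int BB\herm\diff\theta=I_{kL},\label{eq:B1}\\
C_k=\int B\diff F\,B\herm.\label{eq:B2}
\end{gather}
Since $B(\theta)\herm B(\omega)=\sum_{t=1}^k e^{\imath2\pi t(\theta-\omega)}I_L$, it follows that
\begin{equation}\label{eq:Sk}
S_k\triangleq\tfrac1kB\herm C_kB=\Phi_k*F.
\end{equation}

Let $\ub_1,\dots,\ub_{kL}$ be orthonormal eigenvectors of $C_k$ with eigenvalues $\lambda_j$. Let $\vb_1(\theta),\dots,\vb_L(\theta)$ be orthonormal eigenvectors of $F'(\theta)$ with eigenvalues $\alpha_i(\theta)$, chosen measurably.\footnote{The Hermitian matrices split into finitely many Borel sets according to the multiplicities of their ordered eigenvalues. On each set the eigenprojections are continuous, and one applies the Gram--Schmidt procedure to their columns.} Define the weights
\[
w_{ij}(\theta)\triangleq\bigl|\ub_j\herm B(\theta)\vb_i(\theta)\bigr|^2 .
\]
We suppress $\theta$ from now on. For fixed $j$, \eqref{eq:B1} and \eqref{eq:B2} yield
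\begin{subequations}\label{eq:col}
\begin{align}
\int\sum_i w_{ij}\diff\theta&=\int\ub_j\herm BB\herm\ub_j\diff\theta=1\\
\int\sum_i w_{ij}\alpha_i\diff\theta&=\int\ub_j\herm BF'B\herm\ub_j\diff\theta\le\lambda_j
\end{align}
\end{subequations}
where the inequality holds because $F_{\mathrm s}$ is positive semidefinite. For fixed $(i,\theta)$, \eqref{eq:B1} and \eqref{eq:Sk} yield
\begin{equation}\label{eq:row}
\sum_j\frac{w_{ij}}{k}=1,\qquad
\sum_j\frac{w_{ij}}{k}\lambda_j=\vb_i\herm S_k\vb_i.
\end{equation}
The function $\varphi(x)\triangleq\log(1+sx)$ is concave and increasing on $[0,\infty)$. Applying Jensen's inequality first with \eqref{eq:col} and then with \eqref{eq:row}, we obtain
\begin{align}
\int\sum_i\varphi(\alpha_i)\diff\theta
&=\frac1k\sum_j\int\sum_i w_{ij}\varphi(\alpha_i)\diff\theta\notag\\
&\le\frac1k\sum_j\varphi(\lambda_j)\label{eq:middle}\\
&=\int\sum_i\sum_j\frac{w_{ij}}{k}\varphi(\lambda_j)\diff\theta\notag\\
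&\le\int\sum_i\varphi(\vb_i\herm S_k\vb_i)\diff\theta.\label{eq:upper}
\end{align}
The first expression in this chain is the right-hand side of \eqref{eq:det}, and \eqref{eq:middle} equals $\frac1k\log\det(I_{kL}+sC_k)$. It thus suffices to show that \eqref{eq:upper} tends to the first expression.

The Fej\'er means $S_k$ converge to $F'$ in measure (Lemma~\ref{lem:fejer} in Appendix~\ref{app:aux}). Since $\vb_i$ does not depend on $k$ and $\varphi$ is Lipschitz, $\varphi(\vb_i\herm S_k\vb_i)\to\varphi(\alpha_i)$ in measure. Furthermore, $\log(1+y)\le\sqrt y$ for $y\ge0$, so
\[
\int\varphi(\vb_i\herm S_k\vb_i)^2\diff\theta\le s\int\tr S_k\diff\theta=s\tr K(0).
\]
By Vitali's theorem, the integrals converge.
\end{IEEEproof}

\section{Conclusion}
We gave a short proof of the rank formula of Geiger and Koch for all stationary, multivariate, real-valued Gaussian processes. The simplification comes from removing the quantizer at finite block length, before any spectral analysis takes place. Only the SDF of the original process then enters, and it does so through $\log(1+sx)$. This function is concave, nonnegative, and of sublinear growth, so neither the zeros nor the peaks of the spectrum require separate treatment.

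\appendices
\section{Proof of the Main Result}\label{app:main}
Apply Lemma~\ref{lem:noise} with $\Yb=m\Xb_1^k$ and $n=kL$. We have $H(\lfloor\Yb\rfloor)=H([\Xb_1^k]_m)$, and $\Yb+\Nb$ is Gaussian with the nonsingular covariance matrix $m^2C_k+I_{kL}/(2\pi e)$. By the equality case of \eqref{eq:maxent},
\begin{equation}\label{eq:block}
\Bigl|H([\Xb_1^k]_m)-\tfrac12\log\det(I_{kL}+2\pi e\,m^2C_k)\Bigr|\le kL.
\end{equation}
We divide by $k$ and use Lemma~\ref{lem:det} with $s=2\pi e\,m^2$ to obtain \eqref{eq:gap}.

Let $\alpha_i(\theta)$ again be the eigenvalues of $F'(\theta)$, and let $m\ge2$. By \eqref{eq:gap}, the ratio $H'(\{[\Xb_t]_m\})/\log m$ is within $L/\log m$ of
\begin{equation}\label{eq:last}
\int\sum_{i=1}^L\frac{\log\bigl(1+2\pi e\,m^2\alpha_i(\theta)\bigr)}{\log m^2}\diff\theta.
\end{equation}
As $m\to\infty$, the $i$-th summand tends to one if $\alpha_i(\theta)>0$, and it is zero otherwise. So the integrand tends to $\rank F'(\theta)$. Since $1+m^2y\le m^2e^y$ for $y\ge0$, and since $\log m^2\ge1$, the integrand lies between zero and the integrable function $L+2\pi e\tr F'(\theta)$. Dominated convergence now gives \eqref{eq:rank}.\hfill$\blacksquare$

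\begin{remark}
Gaussianity was used only for equality in \eqref{eq:maxent}. For any stationary process in $\mathbb{R}^L$ with finite second moments, the same steps bound the limit superior of $H'(\{[\Xb_t]_m\})/\log m$ from above by $\int\rank F'(\theta)\diff\theta$. This recovers the result of \cite{GK_journal} that Gaussian processes maximize the information dimension rate for a given SDF.
\end{remark}

\section{Auxiliary Result}\label{app:aux}
The following property of Fej\'er means is classical, and it even holds almost everywhere \cite[Ch.~III, \S8]{Zygmund}. For completeness, we prove the weaker form that we need.

\begin{lem}\label{lem:fejer}
For every SDF $F$, we have $\Phi_k*F\to F'$ in measure as $k\to\infty$.
\end{lem}

\begin{IEEEproof}
By Fej\'er's theorem, $\Phi_k*F'\to F'$ entrywise in $L^1$. By \eqref{eq:lebesgue}, it remains to treat $\Phi_k*F_{\mathrm s}$, which is positive semidefinite with trace $\Phi_k*\nu$, where $\nu\triangleq\tr F_{\mathrm s}$.

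Fix $\varepsilon>0$. Since $\nu$ is finite and singular, inner regularity provides a compact Lebesgue-null set $\mathcal{A}$ that carries all but at most $\varepsilon^2$ of its mass. By \eqref{eq:kernel}, the contribution of $\mathcal{A}$ to $\Phi_k*\nu$ tends to zero at every $\theta\in(-1/2,1/2)\setminus\mathcal{A}$, hence in measure. The remaining contribution has integral at most $\varepsilon^2$, so it exceeds $\varepsilon$ on a set of measure at most $\varepsilon$. As $\varepsilon$ is arbitrary, $\Phi_k*\nu\to0$ in measure.
\end{IEEEproof}

\end{document}
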